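# Sharp Regret Bounds for Dynamic Service Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single server can switch between a fast base mode and a slower premium mode, and must learn their mean rewards while paying a positive holding cost. The arrival and service rates are known, and the rewards are $\sigma$-sub-Gaussian with means in a known interval. Xing, Hu, Kalvit and Sarhangian proved a regret bound of $\tilde O(\sqrt T)$ for this problem, hiding logarithms and all system parameters. We remove the logarithms and determine the dependence on the parameters. For every system in which premium service can be worthwhile, the minimax regret at large horizons is $\sigma\sqrt{\nu T}$ up to universal constants. Here $\nu$ is a rate of busy cycles, which can be arbitrarily smaller than the arrival rate. We also determine the minimax order at all horizons beyond an explicit burn-in, once an end-of-horizon term is separated out. It passes through three phases, of orders $T^{1/2}$, $T^{1/3}$ and $T^{1/2}$. One policy attains these bounds without knowing the horizon. The same policy has bounded regret whenever some optimal threshold uses premium service, without being told so. Otherwise its regret is at most logarithmic, with a constant that is optimal for Gaussian rewards unless the known interval already rules out a gain from premium service.

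## 1 Introduction

A provider that introduces a slower but possibly better mode of service, such as AI-assisted drafting of replies to patients, has to learn its value while customers wait. Xing, Hu, Kalvit and Sarhangian [18] model this as a Markovian single-server queue with two modes and unknown mean rewards. Their main result, Theorem 2, is that an episodic UCB algorithm that knows the horizon $T$ has regret $\tilde O(\sqrt T)$. The notation hides polylogarithmic factors and the dependence on the rates, the holding cost and the reward parameters. They also show that some instance forces regret of order $\sqrt{\lambda T}$, where $\lambda$ is the arrival rate, and that a greedy policy has bounded regret if the optimal threshold is known to exceed one. (We refer throughout to the statements in the workshop version of [18].)

These results leave open how hard a given queueing system is to learn. We answer this question in the setting of their algorithm: known rates, distinct service rates and a positive holding cost. We take the mean rewards to lie in a known interval $[0,R]$.

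Our main result, Theorem 2, bounds the regret of a horizon-free policy by $C\sigma\sqrt{n(T)}$ plus terms independent of $T$. The constant $C$ is universal, and $n(T)\le\lambda T$ is an explicit effective sample size. Theorem 1 gives a matching lower bound, up to an explicit end-of-horizon term, once $n(T)$ is large enough and provided premium service can be worthwhile. At large horizons $n(T)=\nu T$, where $\nu$ is the rate of busy cycles when premium service is reserved for a lone customer. The leading term of the regret therefore shrinks in heavy traffic. Theorem 3 obtains bounded regret without the side information used in [18], and gives the logarithmic constant in the remaining case.

The proofs rest on a closed-form solution of the optimality equation. It shows that a completion in the wrong mode costs at most the distance between the reward difference and a known index of the queue length. We can then charge regret to individual completions, and never need to wait for the queue to empty or mix.

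**Related work.** First, monotone policies for service rate control with known parameters are classical [5, 16], and George and Harrison [7] solve the optimality equation recursively. Our breakpoints are indices in the sense of Whittle [17] and Niño-Mora [14]. What we add is the comparison between losses and indices in Lemma 1. Writing regret as a sum of optimality gaps follows Burnetas and Katehakis [3].

Second, for learning in queues, Cohen, Subramanian and Zhang [4] obtain bounded or $O(\log^{1+\epsilon}T)$ regret for admission control with unknown rates, according to whether the optimal threshold is positive. Anselmi, Gaujal and Rebuffi [1] obtain a leading term of order $\sqrt{T\log T}$ for speed control with a finite buffer and impatient jobs. Those papers learn the dynamics in different models, and do not imply our bounds.

Third, our exploration bonus and the split into under- and overestimation come from MOSS and its refinements [2, 6, 13]. The maximal inequality uses the method of mixtures [15], and the logarithmic lower bound uses the argument of Lai and Robbins [10]. Our reduction resembles the one-armed bandit with covariates, where regret depends on the covariate mass near the decision boundary [8]. Here the covariate is the queue length, which the policy itself controls. Optimistic and other adaptive algorithms are known to exploit free exploration in structured bandits [9, 11].

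## 2 Model and Problem Formulation

Customers arrive at an initially empty single-server queue as a Poisson process of rate $\lambda>0$. Each costs $c>0$ per unit time in the system. We call the number in system $X_t$ the *level*.

**Service modalities.** The server may switch preemptively between the base mode $b$ and the premium mode $p$. Service is exponential with rates $\mu^b>\mu^p>0$, and $\mu^b>\lambda$. We allow any ordering of $\lambda$ and $\mu^p$, so all three stability regimes of [18] are covered. A completion in mode $a$ yields an independent $\sigma$-sub-Gaussian reward with mean $r^a\in[0,R]$, where $\sigma>0$. The controller knows $(\lambda,\mu^p,\mu^b,c,\sigma,R)$ but not the reward distributions. Let $\Delta=r^p-r^b$, and let $N^a(t)$ count the completions in mode $a$ by time $t$.

**Policies.** A policy chooses the mode $a_t$ from the history before time $t$, and possibly an independent random seed. For $Q\ge1$, the threshold policy $\pi_Q$ uses the base mode exactly at levels $x\ge Q$.

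**Objective.** Let $\mathtt{OPT}$ be the optimal long-run average of rewards minus holding costs under full information. As in [18],
$$\mathtt{Regret}(T)=T\cdot\mathtt{OPT}-\mathbb E\Big[\text{rewards collected by }T-c\int_0^TX_t\,dt\Big].$$

**Notation.** Put
$$\varepsilon=1-\frac{\lambda}{\mu^b},\quad \rho=\frac\lambda{\mu^p},\quad \delta=\frac\lambda{\mu^p}-\frac\lambda{\mu^b},\quad \beta=\mu^b-\lambda,\quad \kappa=\frac{\mu^b}{\mu^p}-1,\quad s=\frac{\kappa c}{\beta}.$$
Then $\rho=1-\varepsilon+\delta=(1-\varepsilon)(1+\kappa)$, $\kappa\ge\delta$ and $\beta/\kappa=\lambda\varepsilon/\delta$. Unless stated otherwise, $C$ is a universal constant that may change between occurrences, and $\asymp$ means equality up to universal factors.

## 3 Full Information Setting

Let $S_j=\sum_{i=0}^{j-1}\rho^i$, with $S_0=0$. Let $f:\mathbb R\to\mathbb R$ be the continuous function with $f(y)=y$ for $y\le0$ and slope $f_j=1+\delta S_j$ on $[js,(j+1)s]$, for $j\ge0$. It is convex, and its slopes satisfy
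$$f_0=1,\qquad f_{j+1}=\rho f_j+\varepsilon. \tag{1}$$
The *index* of level $x\ge1$ is
$$\Delta_x=f(sx)=s\sum_{j=0}^{x-1}(1+\delta S_j).$$
The indices are known to the controller. They start at $\Delta_1=s$ and increase by at least $s$ at each step. We set $\Delta_0=-\infty$.

Put $z=f^{-1}(\Delta)\le\Delta$, $\phi=\beta(\Delta-z)/\kappa$ and $F=f+\kappa f^+$. Writing $\nabla h(x)=h(x)-h(x-1)$, define
$$h(0)=0,\qquad \nabla h(x)=r^b+\frac{F(z-sx)-\Delta}{\kappa}.$$
We charge a completion in mode $a$ from level $x$ the *loss* $\ell_a(x)$, where
$$\ell_b(x)=f(z-sx)^+,\qquad \ell_p(x)=(sx-z)^+.$$
The *learning regret* $\mathcal L(T)$ is the expected total loss by time $T$.

**Proposition 1 (Regret identity)** *We have $\mathtt{OPT}=\lambda r^b-c\lambda/\beta+\phi$, and $\pi_Q$ is optimal if and only if $\Delta_{Q-1}\le\Delta\le\Delta_Q$. Moreover $h(x)\le Rx$, and every policy satisfies*
$$\mathtt{Regret}(T)=\mathcal L(T)+\mathbb E\,h(X_T). \tag{2}$$

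The last term values the customers still present at time $T$, and appears even under full information. Premium service can be strictly worthwhile exactly when $R>s$.

Call a completion a *mistake* if its loss is positive. Thus a premium completion is a mistake when $\Delta<\Delta_x$, and a base completion is a mistake when $\Delta>\Delta_x$. Let $G_x=|\Delta-\Delta_x|$.

**Lemma 1 (Cost of a mistake)** *A mistake at level $x$ has loss at most $G_x$. If $\rho>1$, a base mistake has loss at most $\rho^{-x}G_x$.*

Both statements are proved in Appendix A.

## 4 Online Learning Setting: A Minimax-Optimal Anytime Policy

Two rates govern the difficulty of learning:
$$\nu=\frac{\lambda\varepsilon}{1+\delta},\qquad \theta=\frac{\lambda\varepsilon}{\max\{\varepsilon,\delta\}},\qquad\text{with}\quad\nu<\theta\le\min\{\lambda,\mu^p\}.$$
The first is the rate of busy cycles under $\pi_2$. The second is the supremum of the premium throughput over threshold policies. Define the *effective sample size*
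$$n(T)=\min\Big\{\theta T,\ \max\big\{\nu T,\ (\sigma\nu T/s)^{2/3}\big\}\Big\}.$$
With $T_1=\sigma^2\nu^2/(s^2\theta^3)$ and $T_2=\sigma^2/(s^2\nu)$, we have
$$\sigma\sqrt{n(T)}=\begin{cases}\sigma\sqrt{\theta T},&T\le T_1,\\ (\sigma^4\nu T/s)^{1/3},&T_1\le T\le T_2,\\ \sigma\sqrt{\nu T},&T\ge T_2.\end{cases} \tag{3}$$
Checking the three cases also gives
$$n(T)=T\min\big\{\theta,\ \nu\max\{1,y/s\}\big\}\qquad\text{for }y=\sigma/\sqrt{n(T)}. \tag{4}$$

We first give a lower bound in which the queueing system is fixed and only the rewards vary.

**Theorem 1 (Lower bound for each system)** *Let $y=\sigma/\sqrt{n(T)}$, and suppose that $n(T)\ge200$ and $s+2y\le R$. For every policy there are Gaussian rewards, with variance $\sigma^2$ and means in $[0,R]$, such that*
$$\mathcal L(T)\ge10^{-3}\sigma\sqrt{n(T)}\qquad\text{and}\qquad \mathtt{Regret}(T)\ge10^{-3}\sigma\sqrt{n(T)}-\frac{5c\,(2+y/s)^2}{\mu^b\varepsilon^3}.$$

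Our policy compares two upper confidence bounds, offset by the index of the current level. Define
$$\Lambda=\log\Big(e+\frac Rs\Big),\qquad T_0=\frac{\Lambda}{\lambda\varepsilon^2},\qquad m(t)=\min\{\lambda t,\ n(t+T_0)\},$$
and, for $N\ge1$ and $k\ge0$,
$$\Gamma(q)=\log(e+q)+4\log\log(e+q),\qquad B_{N,k}=\sigma\sqrt{\frac{2\,\Gamma(2^k/N)}{N}}.$$
The bonus $B_{N,k}$ decreases in $N$ and increases in $k$.

**Algorithm 1** Index-offset UCB

- **Input:** $\lambda,\mu^p,\mu^b,c,\sigma,R$.
- **At each time $t$ at which the level is $x\ge1$:**
  1. Let $k$ be the least nonnegative integer with $m(t)\le2^k$.
  2. For each mode $a$, let $N^a$ be the number of its completions before $t$ and $\hat r^a$ their average reward. Set $U^a=\hat r^a+B_{N^a,k}$, or $U^a=\infty$ if $N^a=0$.
  3. Use the premium mode if $\Delta_x\le R$ and $U^p\ge U^b+\Delta_x$. Otherwise use the base mode.

Let $\bar Q=\min\{x:\Delta_x>R\}$, and let $\bar L\le\bar Q-1+1/\varepsilon$ be the stationary mean level under $\pi_{\bar Q}$.

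**Theorem 2 (Upper bound on the regret of Algorithm 1)** *There is a universal constant $C$ such that, for every instance of the model in §2 and every $T\ge0$,*
$$\mathcal L(T)\le C\sigma\sqrt{1+\min\{\lambda T,\ n(T+T_0)\}}+4R,\qquad \mathtt{Regret}(T)\le\mathcal L(T)+R\bar L.$$

For a fixed system, let $\mathcal L^*(T)$ and $\mathtt{Regret}^*(T)$ be the minimax values over policies and over the reward distributions allowed in §2.

**Corollary 1 (Minimax regret)**

*(i) If $R\ge2s$, $T\ge T_0$ and $n(T)\ge\max\{200,\,16\sigma^2/R^2,\,R^2/\sigma^2\}$, then $\mathcal L^*(T)\asymp\sigma\sqrt{n(T)}$.*

*(ii) For every fixed system with $R>s$, we have $\mathtt{Regret}^*(T)\asymp\sigma\sqrt{\nu T}$ for all sufficiently large $T$.*

*(iii) If $c\to0$ and $cT\to\infty$ with the other parameters fixed, then eventually $\mathtt{Regret}^*(T)\asymp\sigma\sqrt{n(T)}$.*

Since $T_1$ and $T_2$ are proportional to $c^{-2}$, part (iii) exhibits all three phases of (3) for the regret as defined in [18]. Since $\nu\le\lambda\varepsilon$, part (ii) shows that $\sigma\sqrt{\lambda T}$ overstates the large-horizon minimax regret by an unbounded factor in heavy traffic.

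**Free exploration without side information.** By Proposition 1, some threshold $Q\ge2$ is optimal exactly when $\Delta\ge s$. Algorithm 1 adapts to both sides of this boundary.

**Theorem 3 (Bounded or optimal logarithmic regret)**

*(i) If $\Delta\ge s$, Algorithm 1 satisfies $\sup_T\mathtt{Regret}(T)<\infty$.*

*(ii) If $\Delta<s$, it satisfies $\limsup_{T\to\infty}\mathtt{Regret}(T)/\log T\le2\sigma^2/(s-\Delta)$.*

*(iii) Suppose a policy has regret at most $O(T^\alpha)$ for every $\alpha>0$ on every Gaussian instance with variance $\sigma^2$ and means in $[0,R]$. On each such instance with $\Delta<s$ and $r^b+s<R$, it satisfies $\liminf_{T\to\infty}\mathtt{Regret}(T)/\log T\ge2\sigma^2/(s-\Delta)$.*

**The patient messaging example.** The case study in [18] has $\mu^b=0.769$, $\mu^p=0.659$, $c=0.01$ and $\Delta=0.32$. At $\lambda=\mu^p$ we get $s\approx0.015$, so Theorem 3(i) applies. For this system $\nu\approx\lambda/8$, and the cube-root phase spans a factor $T_2/T_1\approx510$ in the horizon.

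## Appendix A: Proofs for the Full Information Setting

**Construction.** We use independent Poisson clocks of rates $\lambda$, $\mu^p$ and $\mu^b-\mu^p$. The first generates arrivals. A tick of the second completes a service in either mode, and a tick of the third does so only in the base mode. Each mode draws its rewards in order from an i.i.d. sequence independent of the clocks.

The generator in mode $a$ is
$$\mathcal G^a\varphi(x)=\lambda\nabla\varphi(x+1)-\mu^a\nabla\varphi(x)\mathbf 1\{x\ge1\}.$$
Since $X_t$ is at most the number of arrivals, Dynkin's formula holds under every policy for functions of polynomial growth and bounded stopping times. It also holds conditionally on the two reward sequences.

Let $X^b$ be the always-base queue and $\bar X$ the queue under $\pi_{\bar Q}$. If a policy uses the base mode at all levels $x\ge\bar Q$, induction over the clock ticks gives
$$X_t\le\bar X_t\le\bar Q-1+X_t^b. \tag{5}$$
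Started empty, $X^b$ and $\bar X$ are stochastically smaller than their stationary versions. Hence such a policy has $\mathbb EX_t\le\bar L\le\bar Q-1+1/\varepsilon$.

**Proof of Lemma 1.** For a premium mistake, $sx-z\le f(sx)-f(z)=G_x$, because $f'\ge1$. For a base mistake, convexity and (1) give $f'(u+sx)\ge\max\{1,\rho^x\}f'(u)$ for almost every $u>0$. Integrating over $[0,z-sx]$ gives $G_x\ge\max\{1,\rho^x\}f(z-sx)$. ∎

The next lemma limits what a policy can gain by letting the queue grow near the horizon. Let $\mathcal L^b(T)$ be the expected loss from base completions, and put
$$d=(s-\Delta)^+,\qquad \mathcal M(T)=\mathcal L^b(T)+d\,\mathbb EN^p(T),\qquad J=\max\{1,\lceil\Delta/s\rceil\}.$$

**Lemma 2** *Every policy satisfies $\mathcal L(T)\ge\mathcal M(T)$ and*
$$\mathcal L(T)+\mathbb Eh(X_T)\ge\mathcal M(T)-\frac{5cJ^2}{\mu^b\varepsilon^3}.$$

*Proof.* The first claim holds because $\ell_p(x)\ge(s-z)^+=d$.

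Let $P_u$ be the semigroup of $X^b$ and $\zeta$ its hitting time of $0$. Two copies started from $x$ and $x-1$ differ by one until the upper copy hits $0$, and agree afterwards. Thus $\nabla P_uh(x)=\mathbb E_x[\nabla h(X^b_u);\zeta>u]$. At positive levels, $\mathcal G^p-\mathcal G^b=\kappa\mu^p\nabla$. Dynkin's formula for $P_{T-t}h(X_t)$ therefore gives
$$\mathcal L(T)+\mathbb Eh(X_T)=\mathcal L^b(T)+P_Th(0)+\mathbb E\int_0^T\mu^p\mathbf 1\{a_t=p,X_t\ge1\}\,q(X_t,T-t)\,dt, \tag{6}$$
where $q(x,u)=\ell_p(x)+\kappa\mathbb E_x[\nabla h(X_u^b);\zeta>u]$.

The standard M/M/1 busy period moments are $\mathbb E_x\zeta=x/\beta$ and $\mathrm{Var}_x\zeta=x(\mu^b+\lambda)/\beta^3$. By the Markov property, $\mathbb E_x[X^b_u;\zeta>u]=\beta\mathbb E_x(\zeta-u)^+$. Since $F(y)\ge y$ and $r^b\ge0$,
$$\kappa\nabla h(x)\ge-(\Delta-z)-sx,\qquad\text{where }0\le\Delta-z\le sJ. \tag{7}$$
It follows that
$$q(x,u)\ge(sx-z)^+-(\Delta-z)\mathbb P_x(\zeta>u)-s\beta\,\mathbb E_x(\zeta-u)^+.$$

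Put $\omega(u)=sJ\,\mathbb P_J(\zeta>u)+s\beta\,\mathbb E_J(\zeta-u)^+$. We claim that $q(x,u)\ge d-\omega(u)$. For $x\le J$, this holds because $\zeta$ increases stochastically with $x$. For $x>J$,
$$q(x,u)\ge s\beta\,\mathbb E_x[\zeta\wedge u]-\Delta\ge s\beta\,\mathbb E_J[\zeta\wedge u]-\Delta\ge sJ-\Delta-\omega(u)\ge d-\omega(u).$$

The total error is
$$\mu^p\int_0^\infty\omega(u)\,du=\mu^ps\Big(\frac{J^2}\beta+\frac\beta2\mathbb E_J\zeta^2\Big)\le\frac{5cJ^2}{2\mu^b\varepsilon^3},$$
where we used $\mu^ps\le c\mu^b/\beta$ and $\mathbb E_J\zeta^2\le3J^2\mu^b/\beta^3$. Finally, (7) and the geometric stationary law of $X^b$ give
$$P_Th(0)\ge-\frac c\beta\,\mathbb E\Big[JX_T^b+\frac{X^b_T(X^b_T+1)}2\Big]\ge-\frac c\beta\Big(\frac J\varepsilon+\frac1{\varepsilon^2}\Big)\ge-\frac{2cJ}{\mu^b\varepsilon^3}.$$
Substituting these bounds in (6) proves the lemma. ∎

**Proof of Proposition 1.** For all real $y$,
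$$\mu^bf(y)=\lambda F(y-s)+\beta y+\lambda s. \tag{8}$$
Indeed, both sides equal $\mu^by$ for $y\le s$, and their slopes agree for $y>s$ by (1).

Put $g=\lambda r^b-c\lambda/\beta+\phi$. Taking $y=z$ in (8) gives $\lambda\nabla h(1)=g$. For $x\ge1$ and $y=z-sx$, (8) gives
$$\begin{aligned}\mu^br^b-cx+\mathcal G^bh(x)&=\lambda r^b-cx+\frac{\beta\Delta-\mu^bF(y)+\lambda F(y-s)}\kappa\\&=\lambda r^b-cx+\frac{\beta(\Delta-y)-\lambda s}{\kappa}-\mu^bf(y)^+\\&=g-\mu^b\ell_b(x).\end{aligned}$$
Replacing mode $b$ by mode $p$ increases the left side by $\mu^pF(y)=\mu^b\ell_b(x)-\mu^p\ell_p(x)$. Hence, for both modes,
$$\mathcal G^ah(0)=g,\qquad \mu^ar^a-cx+\mathcal G^ah(x)=g-\mu^a\ell_a(x)\quad(x\ge1). \tag{9}$$

By Dynkin's formula, the expected net reward by time $T$ is $gT-\mathcal L(T)-\mathbb Eh(X_T)$. By Lemma 2, no policy has long-run average above $g$. Under $\pi_Q$, the term $\mathbb Eh(X_T)$ stays bounded and every level has positive stationary probability. So $\pi_Q$ attains $g$ exactly when it makes no mistakes, that is, when $\Delta_{Q-1}\le\Delta\le\Delta_Q$. Such a $Q$ exists, which proves $\mathtt{OPT}=g$ and (2).

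For the bound on $h$, note that $f_j-\varepsilon S_j=\rho^j>0$. Hence $(\beta/\kappa)(f_j-1)=\lambda\varepsilon S_j\le\lambda f_j$. Integrating over $[0,z^+]$ gives $\phi\le\lambda\Delta^+$. Since $\nabla h$ is decreasing, $\nabla h(x)\le g/\lambda\le r^b+\Delta^+\le R$. ∎

## Appendix B: Proofs of the Lower Bounds

Suppose $\Delta=s+y$ with $y>0$, so that $s<z<\Delta$ and $\phi>0$. Put $\psi(x)=h(x)-r^bx+cx(x+1)/(2\beta)$. Its increments
$$\nabla\psi(x)=\frac{F(z-sx)-\Delta+sx}{\kappa}$$
are nonincreasing, start at $\phi/\lambda$, and are eventually negative. Therefore $\psi(x)\le\phi x/\lambda$ and $\sup\psi<\infty$.

By (9), the drift of $\psi$ at $0$ is $\phi$. For $x\ge1$,
$$\mathcal G^b\psi(x)=\phi-\mu^b\ell_b(x),\qquad \mathcal G^p\psi(x)=\phi-\mu^p\big(\Delta-\min\{sx,z\}\big)\ge\phi-\mu^py.$$
For an integer $j\ge1$, let $\tau$ be the minimum of $T$ and the time of the $j$th premium completion. Dynkin's formula at $\tau$ gives
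$$\mathcal L^b(T)\ge\phi T\,\mathbb P\big(N^p(T)<j\big)-yj-\mathbb E\psi(X_\tau). \tag{10}$$

We also use the usual divergence identity (see [12, Chapter 15]). Suppose two Gaussian instances differ only by an amount $v$ in $r^p$. The likelihood ratio of their histories up to $T$ is a product over the observed premium rewards. By Wald's identity, their Kullback–Leibler divergence is $\mathbb E[N^p(T)]\,v^2/(2\sigma^2)$, with the expectation under the first instance.

**Proof of Theorem 1.** Write $n=n(T)$. Take $r^b=y$, and let $r^p=s$ under $\mathbb P^-$ and $r^p=s+2y$ under $\mathbb P^+$. Then $\Delta=s-y$ and $\Delta=s+y$ respectively, and $J\le2+y/s$ in both cases. By Lemma 2, it suffices to show that $\mathcal M(T)\ge10^{-3}yn$ in one of the two instances.

If $\mathbb E^-N^p(T)\ge10^{-3}n$, this holds under $\mathbb P^-$. Assume otherwise, and take $j=\lceil n/200\rceil\le n/100$. We bound the terms of (10) under $\mathbb P^+$.

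*The probability.* Markov's inequality gives $\mathbb P^-(N^p(T)\ge j)\le0.2$. The divergence is at most $2\cdot10^{-3}$, so Pinsker's inequality gives $\mathbb P^+(N^p(T)<j)\ge0.76$.

*The terminal term.* Let $H=\lceil\sqrt{\lambda T}\rceil$ and $\varphi(x)=\sum_{i=1}^x\min\{1,i/H\}\ge x-H/2$. The drift of $\varphi$ is at most $\lambda$ during premium service and at most $\lambda/H$ otherwise. The expected time spent in premium service before $\tau$ is at most $j/\mu^p$. Hence
$$\mathbb E^+X_\tau\le\frac H2+\frac{\lambda T}H+\frac{\lambda j}{\mu^p}\le\lambda T\Big(\frac2{\sqrt n}+\frac jn\Big)\le0.16\,\lambda T,$$
where we used $200\le n\le\min\{\lambda,\mu^p\}T$. Thus $\mathbb E^+\psi(X_\tau)\le0.16\,\phi T$.

*The gain.* Let $w=\max\{1,y/s\}$ and $i=1+\lfloor y/(2s)\rfloor$. Then $i\ge w/2$ and $\Delta-si\ge y/2$. Convexity gives $\Delta=f(z)\ge si+f_i(z-si)$, so $\Delta-z\ge(\Delta-si)(1-1/f_i)$. Therefore
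$$\phi\ge\frac y2\cdot\frac{\lambda\varepsilon}{1/S_i+\delta}.$$
Since $\rho\ge1-\varepsilon$, we have $S_i\ge(1-(1-\varepsilon)^i)/\varepsilon\ge\frac12\min\{i,1/\varepsilon\}$. With (4), this gives
$$1/S_i+\delta\le5\max\{\varepsilon,\ \delta,\ (1+\delta)/w\}=5\lambda\varepsilon T/n.$$
Hence $\phi T\ge yn/10$.

Now (10) gives $\mathcal M(T)\ge0.6\,\phi T-yn/100\ge yn/20$ under $\mathbb P^+$. ∎

**Proof of Theorem 3(iii).** Fix $\alpha\in(0,1)$ and $y>0$ with $r^b+s+y\le R$. Let $\mathbb P'$ be the instance with premium mean $r^b+s+y$. Put $j=\lceil T^\alpha\rceil$ and $A=\{N^p(T)<j\}$.

In the original instance, Lemma 2 gives $\mathbb EN^p(T)=O(T^{\alpha/2})$, so $\mathbb P(A)\to1$. In the alternative, Lemma 2, (10) and $\sup\psi<\infty$ give $\mathbb P'(A)=O(T^{\alpha-1})$. By the data processing inequality,
$$\mathbb EN^p(T)\,\frac{(d+y)^2}{2\sigma^2}\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge(1-\alpha-o(1))\log T.$$
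Lemma 2 also gives $\mathtt{Regret}(T)\ge d\,\mathbb EN^p(T)-O(1)$. Let $T\to\infty$, and then $\alpha,y\to0$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

We first bound the loss at levels whose index is close to $\Delta$.

**Lemma 3** *Consider any policy that uses the base mode at all levels $x\ge\bar Q$. Let $t>0$, $y=\sigma/\sqrt{m(t)}$ and $u\ge y$. The expected loss $W$ incurred during $[0,t]$ at levels with $G_x\le u$ satisfies*
$$W\le C\,m(t)\,u^2/y.$$
*The same bound holds conditionally on the reward sequences, with $u$ allowed to depend on them.*

*Proof.* The argument uses only Dynkin's formula and (5), so it applies conditionally as well. Lemma 1 gives $W\le u\lambda t$, which settles the case $m(t)=\lambda t$. Otherwise $m(t)=n(t')$ with $t'=t+T_0$. By (4) and $u\ge y$, it suffices to prove
$$\text{(a)}\quad W\le Cu\theta t',\qquad\qquad\text{(b)}\quad W\le Cu\nu t'\max\{1,u/s\}.$$

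*Completions from one level.* Fix $x\ge1$, and let $\varphi(v)=\sum_{i=x}^v(1-\varepsilon)^{i-x}$, which lies in $[0,1/\varepsilon]$. In either mode, its drift is $0$ below $x-1$ and $\lambda$ at $x-1$. Above $x-1$ it is at least $\lambda(1-\varepsilon)-\mu^b\ge-2\beta$. So the expected number of jumps from $x-1$ to $x$ is at most $2\beta t+1/\varepsilon$. It is also at most $\lambda t$.

Each completion from level $x$ is preceded by its own such jump. Using the first bound when $\varepsilon\le1/3$ and the second otherwise, we get
$$\mathbb E[\text{completions from level }x\text{ by time }t]\le3\lambda\varepsilon t+1/\varepsilon\le3\lambda\varepsilon t'. \tag{11}$$

*Proof of (a).* If $\delta\le2\varepsilon$, then $\theta\ge\lambda/2$, and $W\le u\lambda t$ suffices. Suppose $\delta>2\varepsilon$. Then $\theta=\beta/\kappa=\lambda\varepsilon/\delta$ and $\rho-1>\delta/2>\varepsilon$. By Lemma 1 and (11), base mistakes contribute at most
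$$3u\lambda\varepsilon t'\sum_{x\ge1}\rho^{-x}\le6u\theta t'.$$

For premium mistakes, Dynkin's formula for $X_t$ gives $\kappa\mathbb EN^p(t)\le\beta t+\mathbb EX_t\le\beta t+\bar L$. Since $\Delta_x\ge s\rho^{x-1}\ge s(1+\varepsilon)^{x-1}$, we have $\bar Q-1\le1+2\Lambda/\varepsilon$, and so $\bar L\le4\Lambda/\varepsilon$. Using $\kappa\ge\delta$,
$$\mathbb EN^p(t)\le\theta t+\frac{4\Lambda}{\varepsilon\delta}=\theta t+4\theta T_0.$$
Each relevant mistake costs at most $u$, so (a) follows.

*Proof of (b).* If $\delta>1$, then $\theta\le2\nu$, and (a) implies (b). If $\delta\le1$, then $\lambda\varepsilon\le2\nu$. At most $1+2u/s$ levels have $G_x\le u$, so (11) implies (b). ∎

Let $\xi^a_N$ be the average of the first $N$ rewards of mode $a$, minus $r^a$. The largest underestimate at scale $k$ is
$$Z_k=\max_a\sup_{N\ge1}\big(-\xi^a_N-B_{N,k}\big)^+.$$

**Lemma 4** *For $y>0$ and $u=2^ky^2/\sigma^2$,*
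$$\mathbb P(Z_k>y)\le\frac{C}{u\log^2(e+u)}.$$
*Consequently $\mathbb EZ_k^2\le C\sigma^22^{-k}$.*

*Proof.* Fix a mode and rescale so that $\sigma=1$. The process
$$M_N=\int_y^\infty\exp\big(-\gamma N\xi_N-\gamma^2N/2\big)\,2y^2\gamma^{-3}\,d\gamma$$
is a nonnegative supermartingale with $M_0=1$.

Suppose $-\xi_N\ge\gamma_0:=y+B_{N,k}$. Put $w=Ny^2$ and $q=2^k/N$, so that $u=wq$. For $\gamma\in[\gamma_0,\gamma_0+N^{-1/2}]$, the exponent is at least $(N\gamma_0^2-1)/2\ge w/2+\Gamma(q)-1/2$. Integrating over this interval and using $\Gamma(q)\le5\log(e+q)$ gives
$$M_N\ge\frac{2w\,e^{w/2+\Gamma(q)-1/2}}{(\sqrt w+\sqrt{2\Gamma(q)}+1)^3}\ge\frac{u\log^{5/2}(e+q)\,e^{w/2}}{C(1+w)^{3/2}}.$$
Now $\log(e+u)\le(1+w)\log(e+q)$, and $e^{w/2}(1+w)^{-7/2}$ is bounded away from zero. Hence $M_N\ge u\log^2(e+u)/C$.

The maximal inequality for nonnegative supermartingales gives the tail bound. Integrating the minimum of this bound and $1$ over $u>0$ gives the second moment. ∎

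**Proof of Theorem 2.** The function $m$ is continuous and increases strictly from $0$ to $\infty$. Define $t_k$ by $m(t_k)=2^k$, put $t_{-1}=0$, and call $(t_{k-1},t_k]$ *epoch $k$*.

Every mistake of Algorithm 1 occurs at a level with $\Delta_x\le R$, so it costs at most $2R$. The first completions of the two modes thus cost at most $4R$ in total.

Consider any other mistake. Say it occurs in epoch $k$, at level $x$, in mode $a$, after $N\ge1$ earlier completions in that mode. If $a=p$, then $\Delta<\Delta_x\le U^p-U^b$. If $a=b$, then $U^p-U^b<\Delta_x<\Delta$. In both cases,
$$G_x\le O^a_{N,k}+Z_k,\qquad\text{where }O^a_{N,k}=\xi^a_N+B_{N,k}. \tag{12}$$
Let $y_k=\sigma2^{-k/2}$ and $u_k=2(Z_k+y_k)$. We split the mistakes of epoch $k$ at $u_k$.

*Mistakes with $G_x\le u_k$.* The variable $u_k$ depends only on the reward sequences. By Lemma 3 at time $t_k$ and Lemma 4, the expected loss is at most $C2^k\mathbb Eu_k^2/y_k\le C\sigma2^{k/2}$.

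*Mistakes with $G_x>u_k$.* By (12), $O^a_{N,k}>G_x/2>y_k$. Each pair $(a,N)$ occurs at most once, so by Lemma 1 the loss is at most
$$2\sum_a\sum_{N\ge1}O^a_{N,k}\mathbf 1\{O^a_{N,k}>y_k\}.$$
For each mode, the terms with $N\le20\cdot2^k$ have total expectation at most
$$\sum_{N\le20\cdot2^k}\Big(\frac\sigma{\sqrt N}+B_{N,k}\Big)\le\sigma2^{k/2}\int_0^{20}\frac{1+\sqrt{2\Gamma(1/v)}}{\sqrt v}\,dv\le C\sigma2^{k/2}.$$
For larger $N$ we have $B_{N,k}\le y_k/2$, because $\Gamma(1)<5/2$. The $N$th term is then at most $16(\xi_N^a)^4/y_k^3$. Since $\mathbb E(\xi^a_N)^4\le C\sigma^4/N^2$, these terms also contribute at most $C\sigma2^{k/2}$.

If $T$ lies in epoch $K$, then $2^K\le2(1+m(T))$. Summing over $k\le K$ proves the bound on $\mathcal L(T)$. The bound on $\mathtt{Regret}(T)$ follows from (2), $h(x)\le Rx$ and $\mathbb EX_T\le\bar L$. ∎

**Proof of Corollary 1.** For $T\ge T_0$ we have $n(T+T_0)\le n(2T)\le2n(T)$. The hypotheses of (i) give $s+2y\le R$ and $R\le\sigma\sqrt{n(T)}$, so (i) follows from Theorems 1 and 2.

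For (ii), $n(T)=\nu T$ eventually, $y\to0$, and the additive terms in both theorems stay bounded.

For (iii), let implied constants depend on the fixed parameters. We have $\nu T\le n(T)\le\theta T$ and $T_0=O(\log(1/c))$. The additive term in Theorem 1 is $O(c+1/(cT))$. If $\rho<1$, then $\bar L\le\rho/(1-\rho)$. If $\rho\ge1$, then $\Delta_x\ge s\delta x(x-1)/2$, so $\bar L=O(c^{-1/2})$. All additive terms are therefore $o(\sqrt T)$. ∎

## Appendix D: Proof of Theorem 3(i) and (ii)

In this appendix, constants may depend on the instance and on $\eta$ below. By Theorem 2 it suffices to bound $\mathcal L(T)$. If $s>R$, the policy makes no mistakes, so assume $s\le R$. For large $k$, we have $t_k=2^k/\nu-T_0$.

Recall that $d=(s-\Delta)^+$. Put $G=\min\{G_x:G_x>d\}$, and fix $0<\eta<(G-d)/5$. If $d>0$, also require $\eta<d/2$.

**Step 1: large estimation errors.** In the notation of (12), discard the mistakes with $N=0$, with $\xi^a_N>\eta$, or with $Z_k>\eta$. Arrivals are independent of $Z_k$, so the expected number discarded is at most
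$$2+2\sum_{N\ge1}e^{-N\eta^2/(2\sigma^2)}+\sum_k\lambda t_k\,\mathbb P(Z_k>\eta).$$
This is finite, because the terms of the last sum are $O(k^{-2})$ by Lemma 4. Every remaining mistake satisfies
$$B_{N,k}\ge G_x-2\eta. \tag{13}$$
For $v>0$ and large $k$, let $N_k(v)=\max\{N:B_{N,k}\ge v\}$. From the definition of the bonus,
$$N_k(v)\sim\frac{2\sigma^2k\log2}{v^2}\qquad(k\to\infty). \tag{14}$$

**Step 2: opportunities to sample.** Let $E_k$ be the event that epoch $k-2$ contains at least $k^2$ base completions and epoch $k-1$ contains at least $k^2$ completions from level $1$.

From any deterministic time, the expected wait for either kind of completion is bounded by a constant. For base completions, any unit interval whose only events are $\bar Q$ arrivals followed by a service tick contains one. For level $1$, (5) shows that every complete busy period of $\bar X$ contains one. Moreover, $\bar X_t$ has bounded mean, and the mean time for $\bar X$ to empty from level $x$ is $O(x)$.

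Divide each of the two epochs into $k^2$ equal intervals. Markov's inequality and a union bound give $\mathbb P(E_k^c)=O(k^42^{-k})$.

**Step 3: mistakes with $G_x>d$.** Write $N_k=N_k(G-2\eta)=O(k)$. By (13), the number of remaining mistakes in epoch $k$ with $G_x>d$ is at most
$$N_k\sum_a\mathbf 1\{N^a(t_{k-1})\le N_k\}.$$
We show that both indicators have expectation exponentially small in $k$. Take $k$ large enough that $k^2>N_k$. For $a=b$, the indicator vanishes on $E_k$.

For $a=p$, suppose that $E_k$ holds and $N^p(t_{k-1})\le N_k$. Then some completion from level $1$ in epoch $k-1$ is in the base mode. At that moment $U^p<U^b+s$. So for some $1\le N\le N_k$ and $N'\ge k^2$,
$$\xi^p_N+B_{N,k-1}<d+\xi^b_{N'}+B_{N',k-1}.$$
We have $B_{k^2,k-1}\to0$, and the probability that $\xi^b_{N'}>\eta/2$ for some $N'\ge k^2$ is exponentially small in $k^2$. Outside that event, the right side is at most $d+\eta$ for large $k$.

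Also $B_{N_k,k-1}/B_{N_k,k}\to1$, so $B_{N,k-1}\ge B_{N_k,k-1}\ge G-3\eta$ for large $k$. Hence
$$\xi^p_N<-\gamma B_{N,k-1},\qquad\text{where }\gamma=1-\frac{d+\eta}{G-3\eta}>0.$$
The probability that this happens for some $N\le N_k$ is at most
$$\sum_{N\le N_k}e^{-\gamma^2\Gamma(2^{k-1}/N)}\le N_k\big(N_k/2^{k-1}\big)^{\gamma^2},$$
which is exponentially small in $k$. Summing over epochs shows that the expected total number of mistakes with $G_x>d$ is finite.

**Step 4: conclusion.** If $\Delta\ge s$, then $d=0$ and every mistake has $G_x>d$. Each costs at most $2R$, which proves (i).

If $\Delta<s$, the only other mistakes are premium completions from level $1$. They have $G_1=d$ and cost exactly $d$. Let $T$ lie in epoch $K$, so that $K\log2\sim\log T$. By (13), at most $N_K(d-2\eta)$ of those made by time $T$ remain after Step 1. By (14),
$$\limsup_{T\to\infty}\frac{\mathcal L(T)}{\log T}\le\frac{2\sigma^2d}{(d-2\eta)^2}.$$
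Letting $\eta\to0$ proves (ii). ∎
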